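# Distribution Shift Sets a Sharp Limit on Learning Invariant Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

How close can one learned predictor be to the Bayes classifiers of many domains? Zheng and Teng (2026) bound the fraction of domains on which it is $\varepsilon$-far, given $E$ domains with Massart margin $m$ and pairwise KL divergence at most $\alpha$. We show that their inequality is false and replace it with a sharp one. Let $\beta=\alpha/(m\log\frac{1+m}{1-m})$ and $r=\log(|\mathcal H|/\delta)/(m^2N)$, where $N$ is the total sample size. First, a weighted-majority estimator is within $\beta+O(\sqrt{\beta r}+r)$ of the Bayes classifier of every domain, including unseen domains that obey the same KL bound. One observation per domain suffices, and VC classes cost a logarithmic factor. Second, the coefficient of $\beta$ is optimal. So is the order of the remainder, when $m\le1/2$ and individual domains have few observations. For large classes, a constant-factor reduction of the remainder makes every estimator fail on all domains at once.

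## 1 Introduction

Invariant prediction asks for one predictor that remains accurate across environments (Peters et al. 2016; Arjovsky et al. 2019). Empirical Risk Minimization (ERM) on pooled data often competes with methods designed for this goal (Gulrajani and Lopez-Paz 2021). This raises a question about the data: what does the shift between domains allow any method to achieve?

Zheng and Teng (2026) study this question through the fraction $F_\varepsilon$ of training domains whose Bayes classifier is at distance at least $\varepsilon$ from the estimate. Their two main theorems, for clean and for Massart-noisy labels, assert that with probability $1-\delta$,

$$F_\varepsilon\le 1-\frac{\alpha+\log2}{\log(E-1)}+\sqrt{\frac{\log(1/\delta)}{2E}}. \tag{1}$$

They list three limitations: the sample size is absent, the complexity of the class is absent, and $E\ge2\exp(\alpha)+1$ is required. There is also an error. Their proof obtains a lower bound on an expectation from Fano's lemma and then uses it as an upper bound. An improvement must therefore begin by finding the true behavior of $F_\varepsilon$.

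Later work does not supply it. Zheng (2026) bounds an average loss of pooled ERM, with a complexity term that vanishes only if every domain has many observations. Blanc (2026) shows that randomized predictors attain the optimal leading constant under adversarial label noise, but charges for every flipped label. Here the Massart noise should cost nothing in the limit.

Our contributions are as follows.

- **No domain needs to fail above an explicit radius.** Theorem 1 gives $F_\varepsilon=0$ for $\varepsilon>(1-1/E)\beta+6\sqrt{\beta r}+32r$. It covers clean and noisy labels, extends to unseen domains, and removes all three limitations.
- **Below $\beta$, almost all domains can fail.** Even with unlimited data, the fraction of domains that can be guaranteed distance $(1-s)\beta$ is $\Theta(\min\{1,1/(s^2E)\})$ (Proposition 1).
- **The statistical remainder is optimal.** Theorem 2 gives matching lower bounds while keeping the coefficient of $\beta$ equal to one. They hold even when the marginal and the domain indices are known.

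## 2 Analytical Findings

### 2.1 Preliminaries

**Domains**: A domain $P$ is a distribution on $\mathcal X\times\{-1,1\}$, with marginal $\mu_P$, regression function $u_P(x)=\mathbb E_P[Y\mid X=x]$ and Bayes classifier $h_P=\operatorname{sign}u_P$. For the training domains $P_1,\dots,P_E$, which may repeat, we write $\mu_e,u_e,h_e$. The pooled marginal is $\mu=E^{-1}\sum_e\mu_e$.

**Measurement of error**: For $g:\mathcal X\to[-1,1]$ and $h:\mathcal X\to\{-1,1\}$, let

$$d(g,h)=\frac12\int|g-h|\,d\mu=\frac12\int(1-gh)\,d\mu,\qquad F_\varepsilon(g)=\frac1E\sum_{e=1}^E\mathbf 1\{d(g,h_e)\ge\varepsilon\}.$$

This is the $\mathbb L_1(\mu)$ distance of Zheng and Teng after recoding labels as signs. It is affine in $g$. It equals the probability that a randomized classifier with mean $g$ disagrees with $h$.

Logarithms are natural, and $c,C$ denote positive universal constants. The usual measurability conditions are assumed for infinite classes.

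**Measurement of shift**: Put $\kappa=m\log\frac{1+m}{1-m}$ and $\beta=\alpha/\kappa$, with $\beta=0$ when $m=1$. For $m<1$, let $P_h$ be the domain with marginal $\mu$ and regression function $mh$. Direct computation gives

$$KL(P_h;P_{h'})=\kappa\,d(h,h'),\qquad 2m^2\le\kappa\le\frac{2m^2}{1-m^2}. \tag{2}$$

Our noisy examples and lower bounds all use domains of this form. For them, the KL bound says exactly that pairwise distances are at most $\beta$.

### 2.2 Deductive Analysis

**Example 1.** Take three points of mass $\beta/2$ each, where $0<\beta\le2/3$. Let $\mathcal H$ contain all eight sign vectors on them, with value $+1$ elsewhere. Two distinct vectors of equal parity are at distance $\beta$. A vector and its negation have opposite parities and are at distance $3\beta/2$.

Give one domain the vector $(+,+,+)$, and give two domains each of $(+,-,-)$, $(-,+,-)$ and $(-,-,+)$. At each point, four of the seven domains are negative. Pooled ERM therefore converges to $(-,-,-)$, at distance $3\beta/2$ from the first domain. The mean of the seven classifiers is within $\beta$ of all of them.

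The first finding is that pooled ERM is suboptimal even with unlimited data.

Next, choose a parity at random, draw the $h_e$ independently and uniformly from that parity, and take one observation per domain. The data have the same law under both parities. Hence the negation of any sign-valued output has the chosen parity with probability $1/2$. As $E\to\infty$, each vector of that parity is used by at least $E/5$ domains with probability tending to one. Thus $F_{3\beta/2}\ge1/5$ with probability at least $1/2-o(1)$.

The second finding is that reaching $\beta$ requires values inside $[-1,1]$. We therefore allow estimates outside $\mathcal H$, in both upper and lower bounds.

## 3 Theoretical Findings

**Assumption 1 (KL-bounded Massart domains).** For some $m\in(0,1]$ and $\alpha<\infty$, we have $|u_e|\ge m$, $h_e\in\mathcal H$ and $KL(P_e;P_f)\le\alpha$ for all $e,f$.

**Remarks**: (a) Clean labels correspond to $m=1$. (b) Marginals and noise levels may differ between domains. (c) An unseen domain $Q$ is *compatible* if the assumption still holds after $Q$ is appended. The distance $d$ continues to use the training marginal $\mu$.

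**Assumption 2 (Sampling).** The observations $(e_t,X_t,Y_t)$, $t\le N$, are independent, and $(X_t,Y_t)\sim P_e$ given $e_t=e$. Each $X_t$ has law $\mu$, and each domain has $n=N/E$ observations in expectation.

**Remarks**: (a) Uniformly random indices always satisfy this assumption. (b) So does taking exactly $n$ observations per domain when the marginals coincide.

We begin with known distributions, which corresponds to the unlimited samples assumed in (1). All proofs are in the Appendix.

**Proposition 1.** *Let the marginals coincide, $0<\beta\le1/2$ and $s\in(0,1]$. Say that $g$ serves domain $e$ if $d(g,h_e)\le(1-s)\beta$.*

1. *Under Assumption 1, some $g$ serves at least $c\min\{E,s^{-2}\}$ domains. If $s\le1/E$, some $g$ serves all of them.*
2. *There is a family satisfying Assumption 1 for which no $g$ serves more than $s^{-2}$ domains. If $E$ is even and $s>1/E$, there is also one for which no $g$ serves all domains.*

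**Remarks**: (a) For $\beta=s=1/2$, part 2 gives $F_{1/4}(g)\ge1-4/E$ for every $g$. By (2), that family meets the hypotheses of Zheng and Teng's Theorem 2 for large $E$. The right side of (1) is at most $1-\log2/\log(E-1)+O(E^{-1/2})$, so their inequality fails even for the best estimator.

(b) Their Theorem 1, which is claimed for every estimate, also fails. Take clean domains with a common labeling function $h$, the estimate $-h$, and $\alpha=\log((E-1)/2)$. The left side of (1) is one and the right side tends to zero.

For finite samples we use the following estimator, with a parameter $\tau\in(0,1/2]$. Start with weights $W_1(h)=1$ on a finite class $\mathcal H$. In round $t$, let $g_t(x)$ be the weighted majority vote at $x$, with ties resolved as $+1$. Let $\theta_t(x)\in[0,1]$ be the weight of the minority divided by the weight of the majority. Set

$$\psi_t(h,x)=\begin{cases}1,&h(x)\ne g_t(x),\\-\theta_t(x),&h(x)=g_t(x),\end{cases}$$

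$$W_{t+1}(h)=W_t(h)\Big[1+\frac{m\tau}{8}\,\psi_t(h,X_t)\big((1-\tau)m-g_t(X_t)Y_t\big)\Big]. \tag{3}$$

The output is $\hat g=N^{-1}\sum_{t\le N}g_t$. The domain indices are never used.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\mathcal H$ is finite and $\delta\in(0,1)$. Put*

$$r=\frac{\log(|\mathcal H|/\delta)}{m^2N},\qquad\tau=\frac{\sqrt{8r}}{\sqrt{\beta+8r}+\sqrt{8r}}.$$

*With probability at least $1-\delta$, both of the following hold:*

$$\max_{e\le E}d(\hat g,h_e)\le\Big(1-\frac1E\Big)\beta+6\sqrt{\beta r}+32r, \tag{4}$$

$$\sup_{Q\ \mathrm{compatible}}d(\hat g,h_Q)\le\beta+6\sqrt{\beta r}+32r. \tag{5}$$

*If $\mathcal H$ instead has VC dimension $v_{\mathcal H}\in[1,N/2]$, a modified estimator bounds both left sides by $\beta+C(\sqrt{\beta r'}+r')$ with the same probability, where*

$$r'=\frac{v_{\mathcal H}\log(3N/v_{\mathcal H})+\log(2/\delta)}{m^2N}.$$

**Remarks**: (a) For $\varepsilon$ above the right side of (4), the left side of (1) is zero. No relation between $E$ and $\alpha$ is needed.

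(b) The remainder depends on the total sample size, so it vanishes as $E\to\infty$ even when $n=1$. For clean labels the whole bound is $32r$.

(c) With a common marginal and exactly $n$ observations per domain, one can instead train on $P_1$ alone. Applying the theorem to this single domain and using $d(h_1,h_Q)\le\beta$ (Lemma 1) gives the radius $\beta+32Er$.

The next theorem shows that the remainder cannot be improved. Its estimators may be randomized, may use the indices $e_t$, and may know $\mu$, $m$ and $\alpha$.

**Theorem 2.** *Let $m\in(0,1)$, $0<\beta\le1/4$ and $\Lambda>0$. Put*

$$\rho=\frac{(1-m^2)\Lambda}{m^2N},\qquad A=\frac\beta\rho,\qquad J=\log(3+A),\qquad\Delta=\sqrt{\beta\rho}+\rho.$$

*Assume $\rho\le1$ and $\Lambda\ge CJ$, and fix any law of the indices allowed by Assumption 2. For each statement below, there are a marginal $\mu$ and a class with $\log|\mathcal H|\le\Lambda$ with the following property. For every estimator $\hat g$, some family with common marginal $\mu$ satisfies Assumption 1 and makes the stated inequality hold with probability at least $0.9$.*

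1. *(An unseen domain.) For any $E$, a fixed compatible $Q$ has $d(\hat g,h_Q)\ge\beta+c\min\{\Delta,E\rho/J\}$.*
2. *(A training domain.) If $E\ge CA$, then $d(\hat g,h_1)\ge\beta+c\Delta$.*
3. *(All training domains.) If $E\ge CAJ$ and $\Lambda\ge C\sqrt{1+A}\,J\log(2E)$, then $\min_e d(\hat g,h_e)\ge\beta+c\Delta$.*

**Remarks**: Take $m\le1/2$ and $\delta=0.1$, so that $\rho$ and $r$ have the same order when $\log|\mathcal H|=\Lambda$.

(a) Without shift, Massart noise permits the fast rate $r$. With shift, the slow term $\sqrt{\beta r}$ is unavoidable even after $\beta$ is subtracted.

(b) In the setting of Remark (c) of Theorem 1, the optimal excess over $\beta$ on unseen domains lies between $c\min\{\Delta,E\rho/J\}$ and $C\min\{\Delta,E\rho\}$ for every $E$.

(c) Under part 3, the minimax value of $F_\varepsilon$ is one at $\varepsilon=\beta+c\Delta$ and zero at $\varepsilon=\beta+C\Delta$. The conditions hold, for example, for fixed $m$ and $\beta$, $n=1$, $\Lambda=E^a$ with $1/3<a<1$, and large $E$.

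**Limitations of Theorems**: (a) The estimator uses $m$ and $\alpha$ and stores one weight per hypothesis. (b) The lower bounds weaken as $m\to1$, and a logarithmic gap remains for VC classes. (c) For training domains with $n\gg\Lambda/\alpha$, we do not determine the order of the remainder. (d) Labels are binary, and distances use the pooled marginal.

The two theorems give the minimax radius.

**Corollary 1.** *Let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which every class with $\log|\mathcal H|\le\Lambda$ has an estimator achieving $F_\varepsilon=0$ with probability at least $0.9$ under Assumptions 1 and 2. Suppose that $m\le1/2$, $0<\beta\le1/4$, $C\log(2E)\le\Lambda\le m^2N$ and $n\alpha\le c\Lambda$. Then*

$$\varepsilon^*=\frac1\kappa\left[\alpha+\Theta\left(\sqrt{\frac{\alpha\Lambda}{N}}+\frac\Lambda N\right)\right].$$

**Remarks**: (a) The best guarantee worsens as $\alpha$ grows. (b) This does not dispute experiments in which varying a spurious feature helps ERM. An upper bound on KL divergence cannot express that benefit, since increasing $\alpha$ only admits more families.

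## 4 Related Works

**Learning Methods**: The closest result is due to Blanc (2026), following Cesa-Bianchi et al. (1999). If an $\eta$ fraction of labels is corrupted, a randomized predictor can be within $\eta+\varepsilon$ of the true concept, whereas deterministic ones incur $2\eta$. The gain in the leading constant from randomization belongs to that line of work, as does the use of mixtures of majority votes to obtain it. Klivans et al. (2026) study efficient algorithms for robust learning at this limit.

Applied directly to our domains, Blanc's guarantee would include the noise rate, which can be $(1-m)/2$. Our inequality (6) replaces the corruption rate by a hinge loss that vanishes under Massart noise. At $m=1$ it gives $\eta+O(\sqrt{\eta r}+r)$ for agnostic noise. Blanc's Theorem 4 uses $\tilde O(v_{\mathcal H}/\varepsilon^4)$ samples, but handles a stronger adversary and is oracle-efficient.

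Update (3) draws on weighted majority (Littlestone and Warmuth 1994) and linear multiplicative updates (Cesa-Bianchi et al. 2007). Keeping the total weight from growing, whatever the label, is the idea of defensive forecasting (Vovk et al. 2005).

**Theoretical Bounds**: Massart and Nédélec (2006) give the single-domain rates and the identity in (2). Crammer et al. (2008) and Ben-David et al. (2010) analyze ERM on several sources through triangle inequalities. Hanashiro et al. (2026) treat bounded noise with a shared Bayes classifier and adaptive sampling. Dwork et al. (2025) count the random domains needed for generalization. Dwork et al. (2026) compete with the worst hypothesis that fits the sources, and their lower bounds, like ours, hide a coordinate. None of these determines the radius attainable under a KL bound.

The tools in Proposition 1 are classical. The factor $1-1/E$ is a Jung-type bound (see Dol'nikov 1987), and the count $s^{-2}$ is a Johnson-type bound. Gains of order $k^{-1/2}$ for $k$ points appear in zero-rate list decoding (see Alon et al. 2019).

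## 5 Conclusion

A KL bound $\alpha$ limits a common predictor to accuracy $\alpha/\kappa$ across many domains. This accuracy can be approached from pooled data, although not by ERM, and Corollary 1 gives the optimal rate of approach. It remains open to find the remainder for training domains that each have many observations, and to attain our rate efficiently.

## Appendix

### A.1 Lemmas

Write $\ell(z)=\frac12(1-z/m)_+$ and $[k]=\{1,\dots,k\}$.

**Lemma 1.** *If $|u_P|,|u_Q|\ge m$ and $KL(P;Q)\le\alpha$, then*

$$\mu_P(h_P\ne h_Q)\le\int\ell(h_Qu_P)\,d\mu_P\le\beta.$$

**Lemma 2.** *Let $\sigma$ be uniform on $[V]$. Suppose that, given $\sigma=v$, the data have density $Z_v$ with respect to a fixed law $\mathbb P_0$, with $\mathbb E_0Z_v^2\le\Gamma$. If statistics $b_1,\dots,b_V$ satisfy $\sum_vb_v^2\le1$, then $\mathbb E|b_\sigma|\le\sqrt{\Gamma/V}$.*

**Lemma 3.** *Let $k_1,k_2,\dots$ count independent observations falling in finitely many disjoint categories. Let $\Phi$ be a nonnegative linear combination of products $\prod_i a_i^{k_i}$ with $a_i\ge1$. Then $\mathbb E\Phi$ is at most its value for independent Poisson counts with the same means.*

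**Lemma 4 (Sauer's lemma and the $\varepsilon$-net theorem; Blumer et al. 1989).** *A class of VC dimension $v_{\mathcal H}\ge1$ induces at most $(3k/v_{\mathcal H})^{v_{\mathcal H}}$ labelings of $k\ge v_{\mathcal H}$ points. If the points are drawn independently from $\mu$, then with probability at least $1-\delta$, any two hypotheses that agree on them have distance at most $C(v_{\mathcal H}\log(3k/v_{\mathcal H})+\log(2/\delta))/k$.*

### A.2 Proofs

**Proof of Proposition 1.**

*Part 1.* Pairwise distances are at most $\beta$ by Lemma 1. For $1\le k\le E$, let $\bar h=k^{-1}\sum_{i\le k}h_i$. Since $d$ is affine, $d(\bar h,h_i)\le(1-1/k)\beta$ for $i\le k$. Taking $k=E$ settles the case $s\le1/E$.

We claim that some $g$ is within $(1-1/(96\sqrt k))\beta$ of at least $k/11$ of $h_1,\dots,h_k$. Let $S=\{|\bar h|\le1/2\}$.

Suppose first that $\mu(S)\le\beta/3$. Outside $S$ we have $1-|\bar h|\le\frac23(1-\bar h^2)$. Also $\frac12\int(1-\bar h^2)\,d\mu=k^{-2}\sum_{i,j}d(h_i,h_j)\le\beta$. Therefore

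$$\frac1k\sum_i d(\operatorname{sign}\bar h,h_i)=\frac12\int(1-|\bar h|)\,d\mu\le\frac\beta6+\frac{2\beta}3.$$

By Markov's inequality, at least $k/11$ of these distances are at most $11\beta/12$.

Suppose now that $\mu(S)>\beta/3$. Draw independent uniform signs $\xi_i$, and put

$$G=k^{-1/2}\sum_i\xi_ih_i,\qquad g=\bar h+\tfrac12\mathbf 1_S\operatorname{clip}(G/4),$$

where clip truncates to $[-1,1]$. Then $|g|\le1$, and the gain on domain $i$ is

$$\gamma_i=d(\bar h,h_i)-d(g,h_i)=\frac14\int_Sh_i\operatorname{clip}(G/4)\,d\mu.$$

Let $G_{-i}$ omit the $i$th term. Changing $\xi_i$ from $-1$ to $1$ never decreases the integrand, and increases it by $1/(2\sqrt k)$ wherever $|G_{-i}|\le3$. At each point this condition fails with probability at most $1/9$. So, with probability at least $1/2$ over the other signs, it holds on half of the mass of $S$.

On that event the two possible values of $\gamma_i$ differ by at least $\beta/(48\sqrt k)$. Hence $|\gamma_i|\ge\beta/(96\sqrt k)$ with probability at least $1/4$. As $\gamma_i$ is odd in $\xi$, we have $\gamma_i\ge\beta/(96\sqrt k)$ with probability at least $1/8$. Some $\xi$ achieves this for at least $k/8$ indices, which proves the claim.

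Apply the claim with $k=\min\{E,\lfloor(96s)^{-2}\rfloor\}$. If this number is zero, take $g=h_1$.

*Part 2.* Spread mass $2\beta$ uniformly on $\{-1,1\}^E$ and let $h_e(x)=x_e$. Put the remaining mass on a point where all $h_e$ equal $1$, and let $\mathcal H=\{h_1,\dots,h_E\}$. Distinct hypotheses are at distance $\beta$. If $b_e$ is the average of $g(x)x_e$ over the cube, then $d(g,h_e)\ge\beta(1-b_e)$. Bessel's inequality gives $\sum_eb_e^2\le1$, so at most $s^{-2}$ domains are served.

For even $E$, spread mass $2\beta(1-1/E)$ uniformly on the sign vectors with sum zero instead. Two coordinates differ with probability $E/(2(E-1))$, so the distances are again $\beta$. Since $\sum_eh_e=0$ on these vectors, every $g$ has $E^{-1}\sum_ed(g,h_e)\ge(1-1/E)\beta$. ∎

**Proof of Theorem 1.**

Define $L(h)=N^{-1}\sum_t\mathbb E\,\ell(h(X_t)u_{e_t}(X_t))$. We first show that, for any fixed $\tau\in(0,1/2]$, with probability at least $1-\delta$,

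$$(1-\tau)\,d(\hat g,h)\le L(h)+\frac{8r}\tau\qquad\text{for all }h\in\mathcal H. \tag{6}$$

This step uses only independence and $X_t\sim\mu$.

Write the factor in (3) as $1+z_t(h)$, and let $\lambda=m\tau/8$. Since $|z_t|\le1/4$, weights stay positive. The definition of $\theta_t$ gives $\sum_hW_t(h)\psi_t(h,x)=0$ for every $x$. The total weight is therefore constant, and

$$\prod_{t\le N}(1+z_t(h))=W_{N+1}(h)\le|\mathcal H|. \tag{7}$$

Fix $h$. Condition on the past and on $(e_t,X_t)$, and drop arguments. With $\ell=\ell(hu)$, we have $hu\ge m(1-2\ell)$ and $2\mathbb Ez^2\le8\lambda^2|\psi|=\lambda m\tau|\psi|$. There are two cases.

- If $h\ne g_t$, then $\mathbb Ez=\lambda((1-\tau)m+hu)$. Thus $\mathbb Ez-2\mathbb Ez^2\ge2\lambda m(1-\tau-\ell)$.
- If $h=g_t$, then $\mathbb Ez=\lambda\theta(hu-(1-\tau)m)\ge\lambda m\theta(\tau-2\ell)$. Thus $\mathbb Ez-2\mathbb Ez^2\ge-2\lambda m\ell$.

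Use $(1+z)^{-1}\le1-z+2z^2$ and average over $(e_t,X_t)$. This gives

$$\mathbb E\big[(1+z_t)^{-1}\mid\text{past}\big]\le1-a_t\le\exp(-a_t),$$

where

$$a_t=\frac{m^2\tau}4\Big[(1-\tau)d(g_t,h)-\mathbb E\,\ell\big(h(X_t)u_{e_t}(X_t)\big)\Big].$$

Each $a_t$ is determined by the past, so $\prod_t\exp(a_t)/(1+z_t)$ has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$ this product is at most $|\mathcal H|/\delta$ for all $h$. Then (7) gives $\sum_ta_t\le2\log(|\mathcal H|/\delta)$. Since $d$ is affine, this is (6).

By Assumption 2, $L(h)=E^{-1}\sum_f\int\ell(hu_f)\,d\mu_f$. Lemma 1 gives $L(h_Q)\le\beta$ for compatible $Q$. For $h_e$, the term $f=e$ vanishes, so $L(h_e)\le(1-1/E)\beta$. Whenever $L(h)\le\beta$, (6) and the choice of $\tau$ yield

$$d(\hat g,h)-L(h)\le\frac{\beta+8r/\tau}{1-\tau}-\beta=\big(\sqrt{\beta+8r}+\sqrt{8r}\big)^2-\beta\le6\sqrt{\beta r}+32r.$$

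This proves (4) and (5).

For a VC class, let $\mathcal H'$ contain one representative of each labeling of the first $\lfloor N/2\rfloor$ points. By Lemma 4, with probability at least $1-\delta/2$, each $h$ is within $Cm^2r'$ of its representative $h'$. Condition on those points and run the estimator on $\mathcal H'$ with the remaining observations.

Define $L$ by averaging over these observations. Lemma 1 still gives $L(h_Q)\le\beta$ for training and compatible domains. Since $\ell(h'u)\le\ell(hu)+m^{-1}\mathbf 1\{h\ne h'\}$, we get $L(h_Q')\le\beta+Cr'$. Apply the preceding argument with $\beta+Cr'$ in place of $\beta$ and $\delta/2$ in place of $\delta$. The size bound in Lemma 4 and the triangle inequality finish the proof. ∎

**Proof of Theorem 2.**

We draw the family from a prior. It suffices to show that, with joint probability at least $0.9$, the family satisfies Assumption 1 and the stated inequality holds. Averaging then gives one fixed family. We may condition on the estimator's internal randomness.

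*Step 1: Parameters.* Assume $A\ge1/150$ until Step 4. Set

$$q=\big\lceil\max\{100,\ 51\sqrt A,\ 2000AJ/E\}\big\rceil,\qquad V=q^7,\qquad D=\Big\lfloor\frac{\Lambda}{9\log q}\Big\rfloor.$$

We have $q\le2152(3+A)^2$, so $\log q\le10J$. Thus $\Lambda\ge90J$ ensures $D\ge\Lambda/(18\log q)$. Moreover,

$$\beta/q\ge c\min\{\Delta,E\rho/J\}.$$

If $E\ge216A$, the third entry of the maximum is at most $10J\le\max\{100,51\sqrt A\}$. In that case $q\le C\sqrt{1+A}$ and $\beta/q\ge c\Delta$. In all three parts, it is therefore enough to prove the distance bound $\beta(1+1/(4q))$.

The input space consists of $D$ cells of mass $M/D$, each carrying a uniform distribution, and one point of mass $1-M$ where all hypotheses equal $1$. We will have $M\le3\beta$. A hypothesis chooses one of at most $q^9$ patterns in each cell, so $\log|\mathcal H|\le\Lambda$. Put $\chi=m^2/(1-m^2)$ and

$$\nu=\frac{\chi NM}D\le\frac{18M}\rho\log q\le54A\log q. \tag{8}$$

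*Step 2: Parts 1 and 2.* Each cell is a copy of $[q]\times\{-1,1\}^V$, with points $(i,x)$. For $v\in[V]$ and $a\in[q]$, its patterns are

$$f_v(i,x)=x_v,\qquad f_{v,a}(i,x)=\begin{cases}x_v,&i=a,\\1,&i\ne a.\end{cases}$$

Draw $\sigma_j\in[V]$ and $a_{e,j}\in[q]$ independently and uniformly. On cell $j$, set $h^\circ=f_{\sigma_j}$ and $h_e=f_{\sigma_j,a_{e,j}}$. For part 1, take $Q=P_{h^\circ}$. For part 2, replace $h_1$ by $h^\circ$.

Let $M=2\beta/(1-1/q)$. The distance from $h^\circ$ to each other chosen classifier is $\frac M2(1-1/q)=\beta$. The distance between two of the others is at most $M/q\le\beta$. By (2), all KL constraints hold.

Fix $j$ and condition on $\sigma_j=v$. Let $\mathbb P_0$ be the law of the data when the labels in cell $j$ are replaced by independent labels with mean $m$. The priors in different cells are independent, so $\mathbb P_0$ does not depend on $v$. In part 1, the likelihood ratio is

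$$Z_v=\prod_e\Big(\frac1q\sum_{a=1}^qZ_{e,a}\Big),\qquad Z_{e,a}=\prod_t\frac{1+mY_tx_{t,v}}{1+mY_t}.$$

The last product runs over the $k_{e,a}$ observations from domain $e$ in cell $j$ with $i=a$.

Condition on the domain, cell and value of $i$ of each observation. Under $\mathbb P_0$, the individual factors are independent, with mean one and second moment

$$\frac12+\frac12\cdot\frac{1+3m^2}{1-m^2}=1+2\chi.$$

The conditional second moment of $Z_v$ is therefore

$$\prod_e\Big(1-\frac1q+\frac1{q^2}\sum_a(1+2\chi)^{k_{e,a}}\Big).$$

Here $\mathbb Ek_{e,a}=\nu/(\chi Eq)$, and $2\nu\le1080AJ\le Eq$. Lemma 3 and the bound $\exp(z)-1\le2z$ on $[0,1]$ give

$$\mathbb E_0Z_v^2\le\Big(1+\frac{\exp(2\nu/(Eq))-1}q\Big)^E\le\exp(4\nu/q^2)\le\sqrt q.$$

In part 2, the factor for domain 1 becomes $(1+2\chi)^{\sum_ak_{1,a}}$. Its Poisson expectation is $\exp(2\nu/E)$, which is at most $\sqrt q$ when $E\ge216A$. In both parts, then, $\mathbb E_0Z_v^2\le q$.

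Let $b_{j,v}$ be the average of $\hat g\,x_v$ over cell $j$. Bessel's inequality gives $\sum_vb_{j,v}^2\le1$, so Lemma 2 gives $\mathbb E|b_{j,\sigma_j}|\le q^{-3}$. By Markov's inequality, $T=D^{-1}\sum_j|b_{j,\sigma_j}|$ is at most $1/(4q)$ with probability at least $0.99$. On this event,

$$d(\hat g,h^\circ)\ge\frac M2(1-T)\ge\beta\,\frac{1-1/(4q)}{1-1/q}\ge\beta\Big(1+\frac1{4q}\Big).$$

*Step 3: Part 3.* We now make the domains slightly correlated with each other, while the estimator remains almost uncorrelated with all of them.

Each cell is a copy of $\{-1,1\}^{[q]\times[V]}$, and its patterns are the coordinates $x_{a,v}$. Draw $\sigma_{j,a}\in[V]$ and types $a_{e,j}\in[q]$ independently and uniformly. On cell $j$, a domain of type $a$ uses the coordinate $x_{a,\sigma_{j,a}}$. Let $M=2\beta/(1-1/(2q))$.

For $e\ne f$, let $K_{ef}\sim\operatorname{Bin}(D,1/q)$ count the cells in which their types agree. Then $d(h_e,h_f)=\frac M2(1-K_{ef}/D)$, which is at most $\beta$ if $K_{ef}\ge D/(2q)$. By Chernoff's bound, Assumption 1 fails with probability at most $E^2\exp(-D/(8q))$. The condition on $\Lambda$ makes this at most $0.01$.

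Fix $j$ and $a$. Condition on all $\sigma_{j,a'}$ with $a'\ne a$, and on $\sigma_{j,a}=v$. Let $\mathbb P_0$ be the law of the data when domains of type $a$ produce fair coin labels in cell $j$. It does not depend on $v$.

Given the domain and cell of each observation, the data of different domains in cell $j$ are independent under both laws. Consider one domain with $k$ observations there. As a base measure, use uniform inputs with independent fair labels. For $a'\in[q]$, put

$$U_{a'}=\prod_{t=1}^k\big(1+mY_tx_{t,a',\sigma_{j,a'}}\big),\qquad R=\sum_{a'\ne a}U_{a'}.$$

Under the base measure, the $U_{a'}$ are independent, with mean one and second moment $B=(1+m^2)^k$. The true density is $(U_a+R)/q$, and the reference density is $(1+R)/q$. The second moment of their ratio under the reference law is

$$1+\frac1q\,\mathbb E\frac{(U_a-1)^2}{1+R}=1+\frac{B-1}q\,\mathbb E\frac1{1+R}, \tag{9}$$

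with expectations under the base measure.

The Paley–Zygmund inequality gives $\Pr(U_{a'}\ge1/2)\ge p$, where $p=1/(4B)$. So $1+R$ stochastically dominates $(1+\operatorname{Bin}(q-1,p))/2$. Since $\mathbb E[1/(1+\operatorname{Bin}(q-1,p))]\le1/(qp)$, we obtain $\mathbb E[1/(1+R)]\le8B/q$. Thus (9) is at most

$$1+\frac8{q^2}(B^2-1)\le1-\frac8{q^2}+\frac8{q^2}(1+3\chi)^k.$$

Each domain has $\mathbb Ek=\nu/(\chi E)$, and $3\nu\le1620AJ\le E$. Multiply over domains and apply Lemma 3. The full likelihood ratio satisfies

$$\mathbb E_0Z_v^2\le\Big(1+\frac8{q^2}\big(\exp(3\nu/E)-1\big)\Big)^E\le\exp(48\nu/q^2)\le q,$$

where the last step uses (8) and $48\cdot54<51^2$.

Let $b_{j,a,v}$ be the average of $\hat g\,x_{a,v}$ over cell $j$, and put $T=D^{-1}\sum_{j,a}|b_{j,a,\sigma_{j,a}}|$. Bessel's inequality and Lemma 2 give $\mathbb ET\le q\cdot q^{-3}$. Hence $T\le1/(4q)$ with probability at least $0.96$. On this event, for all $e$ simultaneously,

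$$d(\hat g,h_e)\ge\frac M2(1-T)\ge\beta\,\frac{1-1/(4q)}{1-1/(2q)}\ge\beta\Big(1+\frac1{4q}\Big).$$

Together with Assumption 1, this holds with probability at least $0.95$.

*Step 4: The case $A<1/150$.* Use the cells of Step 2 with $q=100$, the corresponding $V$ and $D$, and $M=\rho/36$. Let all domains, including $Q$, equal $P_{h^\circ}$. The first inequality in (8) gives $\nu\le\frac12\log q$.

Each observation in cell $j$ now contributes a factor with second moment $1+2\chi$, so $\mathbb E_0Z_v^2\le\exp(2\nu)\le q$. As in Step 2, with probability at least $0.99$,

$$d(\hat g,h^\circ)\ge\frac M2\Big(1-\frac1{400}\Big)\ge\frac\rho{75}\ge\beta+\frac\rho{150}.$$

Since $\Delta\le2\rho$, all three parts follow. ∎

**Proof of Corollary 1.** For $m\le1/2$, (2) gives $2m^2\le\kappa\le8m^2/3$. Hence $\rho=\Theta(\Lambda/(\kappa N))$ and $A\le\alpha N/\Lambda\le cE$. In particular, $J\le2\log(2E)$. Part 2 of Theorem 2 gives the lower bound, and Theorem 1 with $\delta=0.1$ gives the upper bound. ∎

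**Proof of Lemma 1.** The integrand is zero where $h_P=h_Q$ and at least one elsewhere, which gives the first inequality.

Let $\operatorname{kl}(u;w)$ be the divergence between two sign variables with means $u$ and $w$. The chain rule gives $\int\operatorname{kl}(u_P;u_Q)\,d\mu_P\le\alpha$. If $m=1$, finiteness forces $h_P=h_Q$ $\mu_P$-almost everywhere, and we are done.

If $m<1$, consider a point of disagreement. By symmetry, assume $u_Q\ge m$ and $u_P=-a$ with $a\ge m$. The function $\operatorname{kl}(\cdot\,;m)$ is convex, vanishes at $m$, and equals $\kappa$ at $-m$. Therefore

$$\operatorname{kl}(-a;u_Q)\ge\operatorname{kl}(-a;m)\ge\kappa\,\frac{m+a}{2m}=\kappa\,\ell(-a).$$

Integration gives the second inequality. ∎

**Proof of Lemma 2.** By the Cauchy–Schwarz inequality,

$$\mathbb E|b_\sigma|=\frac1V\sum_v\mathbb E_0[Z_v|b_v|]\le\frac1V\Big(\sum_v\mathbb E_0Z_v^2\Big)^{1/2}\Big(\mathbb E_0\sum_vb_v^2\Big)^{1/2}\le\sqrt{\Gamma/V}.\qquad∎$$

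**Proof of Lemma 3.** Let $p_{t,i}$ be the probability that observation $t$ falls in category $i$. Then

$$\mathbb E\prod_ia_i^{k_i}=\prod_t\Big(1+\sum_ip_{t,i}(a_i-1)\Big)\le\exp\Big(\sum_i(a_i-1)\mathbb Ek_i\Big).$$

The right side is the Poisson value. Taking nonnegative linear combinations completes the proof. ∎
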